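\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\Pois}{\mathsf{Pois}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{\textbf{The Heisenberg--Poisson mechanism:\\ unbiased secure aggregation that reveals only the sum}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Poisson binomial mechanism (PBM) of Chen, \"Ozg\"ur and Kairouz encodes real data into a finite group for secure aggregation (SecAgg) and estimates the mean without bias. The law of its aggregate, however, depends on more than the sum of the data. We ask whether a finite, unbiased mechanism can reveal only the sum. We show that this is possible over a finite group if and only if the group is neither abelian nor $Q_8\times\Z_2^k$. Using the Heisenberg group, we then construct an unbiased mechanism that obeys the R\'enyi bound of the Gaussian mechanism at every order and for every pair of datasets. Its variance is arbitrarily close to the Gaussian one, and its communication cost at a given accuracy does not depend on the number of clients.

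For ordinary modular SecAgg, where some bias must be accepted, we give a randomized rounding such that the law of the sum of the rounded values depends only on the sum of the inputs. It carries continuous additive mechanisms through SecAgg with no privacy loss, on every grid and in every dimension. Its variance is exactly $1$, and we prove that this is optimal.
\end{abstract}

\section{Introduction}

Secure aggregation \cite{secagg} is meant to let a server learn the sum of the clients' data and nothing else. If the clients could send real numbers with Gaussian noise added, this would be literally true: two datasets with the same sum would give the server the same view. But SecAgg works in a finite group, so real data must first be encoded. The server then learns the sum of the \emph{encodings}, whose law need not be determined by the sum of the data.

The Poisson binomial mechanism \cite{pbm} shows the difference clearly. A client holding $x_i\in[-b,b]$ sends a sample of $\mathsf{Binom}(m,\frac12+\frac{\theta}{b}x_i)$, where $\theta\le\frac14$. The messages are bounded, so a large enough modulus prevents wraparound, and the estimate of the mean is exactly unbiased. The aggregate is Poisson binomial rather than binomial, and its variance depends on $\sum_ix_i^2$. In high dimension this is visible from a single release. Apply PBM to $d$ coordinates, and compare the all-zero dataset with one in which half of the clients hold $b\mathbf 1$ and half hold $-b\mathbf 1$. Both sums are zero, yet the server can tell which dataset it has with error probability at most $1/(2\theta^4d)$ (Appendix~\ref{app:leak}). This does not violate differential privacy (DP), since the datasets differ in many clients. But the server learns how much the clients disagree, which is no part of the sum.

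In this paper we ask whether that leak is the price of a finite alphabet and an unbiased estimate. The answer depends on an assumption that is usually made without comment, namely that the aggregation group is commutative.

\paragraph{Our contributions.}
Call a mechanism \emph{sum-only} if the law of its aggregate is a function of the sum of the data.
\begin{itemize}
\item We construct a finite, exactly unbiased, sum-only mechanism. It matches the R\'enyi privacy--accuracy trade-off of the Gaussian mechanism up to a factor arbitrarily close to $1$, and its group does not grow with the number of clients. In the high-noise regime, a group of six elements suffices at three times the Gaussian variance.
\item We determine all finite groups that admit an unbiased sum-only mechanism. No abelian group does, whatever its size and whatever variance is allowed.
\item We give a sum-only rounding to the integers, and prove that on every lattice a sum-only rounding has at least four times the worst-case squared error of nearest-point rounding. Our rounding attains this bound on $\Z^d$.
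\end{itemize}

\subsection{Problem setup and prerequisites}

There are $n\ge2$ clients with data $x=(x_1,\dots,x_n)$, where $x_i\in[-b,b]^d$. The server wants to estimate $\mu=\frac1n\sum_ix_i$. As in \cite{pbm}, clients use independent private randomness and sample exactly.

\paragraph{Secure aggregation.}
Let $G$ be a finite group. Client $i$ draws a message $Z_i\in G$ from a law that depends on $x_i$, and possibly on $i$ and $n$. The server sees only the ordered product $Z=Z_1\cdots Z_n$, whose law we denote by $P_x$, and outputs $\hat\mu=f(Z)$. The communication cost is $\log_2|G|$ bits per client. Ordinary SecAgg is the case $G=\Z_M^l$.

Masking does not require commutativity \cite{kilian,fkn}. Let clients $i$ and $i+1$ share an independent uniform key $K_i\in G$, let $K_0=K_n$ be the identity, and let client $i$ send $K_{i-1}^{-1}Z_iK_i$. The first $n-1$ transmissions are independent and uniform whatever the $Z_i$ are, and the last is determined by them and $Z$. So the server learns exactly $Z$. Except in Section~\ref{sec:app}, the adversary is an honest-but-curious server that does not collude with clients.

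\begin{definition}
A mechanism is \emph{unbiased} if $\E[\hat\mu]=\mu$ for every dataset. It is \emph{sum-only} if $P_x=P_{x'}$ whenever $\sum_ix_i=\sum_ix_i'$.
\end{definition}

\paragraph{Differential privacy.}
For $\alpha>1$, let $D_\alpha(P\|Q)=\frac1{\alpha-1}\log\E_Q[(P/Q)^\alpha]$. This divergence is additive over products, does not increase under post-processing, and is at most $\log\sup(P/Q)$ \cite{veh}. A mechanism satisfies $(\alpha,\varepsilon)$-R\'enyi DP (RDP) \cite{mironov} if $D_\alpha(P_x\|P_{x'})\le\varepsilon$ whenever $x$ and $x'$ differ in the data of one client. Our target is the stronger property
\begin{equation}\label{eq:target}
D_\alpha(P_x\|P_{x'})\le\frac{\alpha\|\mu-\mu'\|_2^2}{2\sigma^2}
\qquad\text{for all $\alpha>1$ and \emph{all} datasets $x,x'$},
\end{equation}
where $\mu'$ is the mean of $x'$. The central Gaussian mechanism $\mu+\mathcal N(0,\sigma^2I_d)$ satisfies \eqref{eq:target} with equality. Taking $\mu=\mu'$ shows that \eqref{eq:target} implies the sum-only property.

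\subsection{Related works}

The closest work is PBM \cite{pbm}, from which we take the idea of encoding data in the parameter of a distribution. The binomial \cite{cpsgd}, discrete Gaussian \cite{ddg} and Skellam \cite{skellam} mechanisms instead round the data and add integer noise. The communication that SecAgg needs for central accuracy is determined up to logarithmic factors in \cite{price}. These works bound the divergence between neighboring datasets and do not provide the sum-only property. That property is an instance of the functional privacy of Feigenbaum et al.\ \cite{fimnsw}, who observed that a securely computed approximation can leak more than the exact answer. General one-message protocols \cite{fkn} assume finite input sets, so they do not remove the leak caused by discretizing real data.

Several works approximate continuous noise under SecAgg. The guarantee in \cite{ddg} has an enlarged sensitivity and an additive term that grows with $d$. The recent paper \cite{rgm} rounds each client's Gaussian-noised value to a grid, at the cost of an exponentially small term in $\delta$. Approximate convolution identities of this kind go back to Peikert \cite{peikert}. Our rounding makes the loss exactly zero, with no condition relating the noise to the grid. Kalinin and Pagh \cite{dither} discretize a central Gaussian mechanism. Hegazy et al.\ \cite{hegazy} make the decoded error exactly Gaussian using randomness shared with the server, which protects the output rather than the server's view.

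Our tools have their own history. Poisson and negative binomial noise shares are used in \cite{gkmp,bbgn}. Random walks on the finite Heisenberg group are well studied \cite{bdhmw}, and the facts we need about nilpotent elements of group algebras are classical \cite{ms}. That band-limited densities lose nothing under quantization is Widrow's theorem \cite{widrow}. The kernel we use is Bohman's \cite{bohman}, which has the least variance among densities of its bandwidth. To our knowledge, the new elements are the use of a non-commutative walk to cancel wraparound bias, the classification of aggregation groups, and exact sum-only rounding. Our lower bound for rounding assumes neither a kernel form nor a bandwidth constraint.

\section{Main Results}

The Heisenberg group $\mathsf H_M$ is the set $\Z_M^3$ with the product
\[
(t,u,v)(t',u',v')=(t+t',\;u+u',\;v+v'+tu').
\]
A \emph{step} is the random element $(1,\xi,0)$, where $\xi$ is a uniform sign. The Heisenberg--Poisson mechanism (HPM, Algorithm~\ref{alg:hpm}) uses one copy of $\Z_M\times\mathsf H_M$ per coordinate, and has three stages.
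\begin{itemize}
\item Each client draws positive and negative tokens at Poisson rates that are affine in its data.
\item A counter in $\Z_M$ records the signed number of tokens, and a \emph{guard} in $\mathsf H_M$ takes one step per token.
\item The server multiplies the counter by a function of the guard. This factor is typically close to $1$. Its conditional mean is exactly $0$ whenever there are enough tokens for the counter to wrap around.
\end{itemize}

\begin{algorithm}[tb]
\caption{The (scalar) Heisenberg--Poisson mechanism}\label{alg:hpm}
\begin{algorithmic}
\STATE \textbf{Input:} $x_1,\dots,x_n\in[-b,b]$; parameters $\lambda,a,M,\omega$ and noise law $\mathsf{NB}_n$ from Section~\ref{sec:hpm}
\FOR{each client $i$}
\STATE Draw independent counts $C_i^{\pm}\sim\Pois\big((\lambda\pm ax_i)/n\big)*\mathsf{NB}_n$
\STATE Let $g_i\in\mathsf H_M$ be a product of $C_i^++C_i^-$ independent steps
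\STATE Submit $Z_i=(C_i^+-C_i^-\bmod M,\;g_i)$ for aggregation
\ENDFOR
\STATE (Server) Write $Z_1\cdots Z_n=(\bar S,(t,u,V))$ with $\bar S\in(-M/2,M/2]$
\STATE \textbf{Return:} $\hat\mu=\bar S\cos(2\pi V/M)/(2a\omega)$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $b,\sigma>0$ and $0<\eta\le\frac1{10}$. For every $n$, Algorithm~\ref{alg:hpm} applied to each coordinate
\begin{itemize}
\item satisfies \eqref{eq:target}, and in particular is sum-only;
\item is unbiased, with $\E\|\hat\mu-\mu\|_2^2\le e^{5\eta}d\sigma^2$;
\item uses $O\big(d\log(2+b/\sigma)+d\log(1/\eta)\big)$ bits per client.
\end{itemize}
If $\sigma\ge3b$, there is also an unbiased mechanism over $S_3^d$ that satisfies \eqref{eq:target} and has $\E\|\hat\mu-\mu\|_2^2\le3d\sigma^2$. Here $S_3$ is the symmetric group of order six.
\end{theorem}

\begin{remark}\label{rem:opt}
Every unbiased mechanism satisfying \eqref{eq:target} has mean squared error (MSE) at least $d\sigma^2$. Every mechanism with MSE at most $2d\sigma^2$ needs at least $\frac d2\log_2\frac{b^2}{\pi e\sigma^2}$ bits (Appendix~\ref{app:opt}). So the MSE of HPM has the optimal constant as $\eta\to0$. For fixed $\eta$ and $\sigma\le b/10$, its communication has the optimal order.
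\end{remark}

For data in a Euclidean ball of radius $c$, neighboring datasets have $\|\mu-\mu'\|_2\le2c/n$. Taking $\sigma^2=2c^2/(n^2\rho)$, and $b=c$ or $b=c/\sqrt d$, gives the following.

\begin{corollary}
If $\|x_i\|_2\le c$ for all $i$, then HPM can be made $(\alpha,\alpha\rho)$-RDP for all $\alpha>1$, unbiased and sum-only, with MSE at most $2e^{5\eta}c^2d/(n^2\rho)$ and $O_\eta(d\log(2+n^2\rho))$ bits per client. If $\|x_i\|_\infty\le c/\sqrt d$, then $O_\eta(d\log(2+n^2\rho/d))$ bits suffice.
\end{corollary}

Unlike PBM, this does not pass through Kashin's representation, which is nonlinear and would not preserve the sum-only property. The next theorem shows that leaving the abelian setting was necessary. Below, $Q_8$ is the quaternion group.

\begin{theorem}\label{thm:groups}
Let $d=1$ and $n\ge2$. A finite group $G$ admits an unbiased sum-only mechanism if and only if $G$ is neither abelian nor isomorphic to $Q_8\times\Z_2^k$ for some $k\ge0$. For the excluded groups, even a mechanism whose inputs are restricted to $\ell$ equally spaced values requires $|G|\ge2\ell-3$.
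\end{theorem}

The negative part assumes no privacy and no bound on the variance. It says that over an abelian group, an unbiased sum-only mechanism cannot compress its input at all.

With ordinary SecAgg, then, one of the two properties has to go. PBM keeps unbiasedness, and our last result keeps the sum-only property. A \emph{rounding} to a full-rank lattice $\Lambda\subset\R^d$ assigns to each $y\in\R^d$ a random point $R(y)\in\Lambda$. It is \emph{sum-only for $n$ clients} if the law of $R(y_1)+\dots+R(y_n)$, with independent terms, depends only on $\sum_iy_i$. Let $r(\Lambda)=\max_y\operatorname{dist}(y,\Lambda)$ be the covering radius.

\begin{theorem}\label{thm:round}
\textup{(a)} Let
\[
F(u)=\frac{4\cos^2(\pi u/2)}{\pi^2(1-u^2)^2},\qquad F(\pm1)=\frac14 .
\]
Then $\Pr(R(y)=k)=F(k-y)$ defines a rounding to $\Z$ that is sum-only for every $n$. It has $\E[R(y)]=y$ and $\Var(R(y))=1$ for all $y$.

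\textup{(b)} Every rounding to $\Lambda$ that is sum-only for some $n\ge2$, biased or not, satisfies
\[
\sup_{y\in\R^d}\E\|R(y)-y\|_2^2\ge4\,r(\Lambda)^2 .
\]
\end{theorem}

Since $4r(\Z^d)^2=d$, applying (a) to each coordinate is optimal on $\Z^d$. Without the sum-only constraint, the best worst-case error is $r(\Lambda)^2$. Keeping the same error therefore requires halving the grid spacing. In this sense the sum-only property costs at least one bit per coordinate on every lattice, and exactly one on $\Z^d$. Table~\ref{tbl} compares the mechanisms.

\begin{table}[ht]
\centering\small
\begin{tabular}{|l|c|c|c|c|}\hline
&group&bits per coordinate&unbiased&sum-only\\\hline
PBM \cite{pbm}&cyclic&$\Theta(\log(n+b^2/\sigma^2))$&yes&no\\\hline
Sum-only rounding (Section~\ref{sec:app})&cyclic&$\log_2(2+\sqrt n\,b/\sigma)+O(1)$&no&yes\\\hline
HPM&$\Z_M\times\mathsf H_M$&$O(\log(2+b/\sigma))$&yes&yes\\\hline
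Six-element mechanism ($\sigma\ge3b$)&$S_3$&$\log_26$&yes&yes\\\hline
\end{tabular}
\caption{Mechanisms for data in $[-b,b]^d$ at MSE $O(d\sigma^2)$, with $\eta$ fixed.}\label{tbl}
\end{table}

\section{The Heisenberg--Poisson Mechanism}\label{sec:hpm}

In this section we prove the claims of Theorem~\ref{thm:main} about HPM, starting with $d=1$. Set
\[
\lambda=\frac2{\eta^3}+\frac{b^2}{\eta^2\sigma^2},\qquad
a=\frac{e^{-\eta}}{\sigma}\sqrt{\frac{(1-\eta)\lambda}{2}},\qquad
M=24\lceil\lambda^2\rceil .
\]
Since $a\le\sqrt\lambda/\sigma$ and $b/\sigma\le\eta\sqrt\lambda$, we have $ab\le\eta\lambda$. In particular, all Poisson rates are positive.

Let $q=1/(1+\eta)$, and let $\mathsf{Geom}$ put mass $(1-q)q^k$ on each integer $k\ge0$. Its mean is $1/\eta$ and its variance is $(1+\eta)/\eta^2$. Let $\mathsf{NB}_n$ be the negative binomial law with generating function $((1-q)/(1-qz))^{1/n}$, whose $n$-fold convolution is $\mathsf{Geom}$. Write $p_t=\Pois(t)*\mathsf{Geom}$.

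\paragraph{The law of the aggregate.}
Put $C^\pm=\sum_iC_i^\pm$, $S=C^+-C^-$ and $T=C^++C^-$. Then
\[
C^\pm=A^\pm+\Gamma^\pm,\qquad A^\pm\sim\Pois(\lambda\pm a\mu),\qquad\Gamma^\pm\sim\mathsf{Geom},
\]
and the four summands are independent. The law of $T$ does not depend on the data. Given all the individual counts, $g_1\cdots g_n$ is a product of $T$ independent steps, so its conditional law depends only on $T$. Hence $Z$ is a post-processing of $(C^+,C^-)$.

The product of the steps $(1,\xi_0,0),\dots,(1,\xi_{k-1},0)$ has third coordinate $\sum_{j<k}j\xi_j$. Therefore
\begin{equation}\label{eq:guard}
\E\big[\cos(2\pi V/M)\,\big|\,C^+,C^-\big]=w(T),\qquad w(k)=\prod_{j=0}^{k-1}\cos\frac{2\pi j}M .
\end{equation}
The factor with $j=M/4$ vanishes, so $w(k)=0$ for every $k>M/4$. We define $\omega=\E[w(T+1)]$, which is a finite sum that does not depend on the data. The next lemma is proved in Appendix~\ref{app:omega}.

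\begin{lemma}\label{lem:omega}
$1-1/\lambda\le\omega\le1$.
\end{lemma}

\subsection{Utility of the scalar HPM}

\paragraph{Step 1: unbiasedness.}
If $w(T)\ne0$, then $|S|\le T\le M/4$, and so $\bar S=S$. By \eqref{eq:guard},
\[
\E[\bar S\cos(2\pi V/M)]=\E[\bar S\,w(T)]=\E[S\,w(T)] .
\]
By symmetry, $\E[(\Gamma^+-\Gamma^-)w(T)]=0$. For $A\sim\Pois(t)$ and bounded $h$, one has $\E[Ah(A)]=t\,\E[h(A+1)]$. Applying this conditionally on the other three summands gives $\E[A^\pm w(T)]=(\lambda\pm a\mu)\omega$. Thus $\E[Sw(T)]=2a\mu\omega$, and $\E[\hat\mu]=\mu$.

\paragraph{Step 2: variance.}
We always have $|\bar S|\le|S|$, and $\E[S]=2a\mu$. Hence
\[
\Var(\hat\mu)\le\frac{\E[S^2]}{4a^2\omega^2}-\mu^2
=\frac{\Var(S)+4a^2\mu^2(1-\omega^2)}{4a^2\omega^2}.
\]
Here $\Var(S)=2\lambda+2(1+\eta)/\eta^2\le2\lambda(1+\eta)$. Also $a|\mu|\le\eta\lambda$, and Lemma~\ref{lem:omega} gives $1-\omega^2\le2/\lambda$ and $\omega\ge1-\eta^3/2$. It follows that
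\[
\Var(\hat\mu)\le\frac{\lambda}{2a^2}\cdot\frac{1+\eta+4\eta^2}{\omega^2}
\le\sigma^2\,\frac{e^{2\eta}(1+\eta+4\eta^2)}{(1-\eta)(1-\eta^3/2)^2}\le e^{5\eta}\sigma^2 .
\]
In the last step, for $\eta\le\frac1{10}$ the four factors contribute at most $2\eta$, $1.4\eta$, $1.2\eta$ and $0.1\eta$ to the logarithm.

\subsection{Analysis of the RDP}

The R\'enyi divergence between Poisson laws can grow exponentially in $\alpha$. The geometric noise is there to control these large orders.

\begin{lemma}\label{lem:renyi}
For all $t,t'>0$ and $\alpha>1$,
\[
D_\alpha(p_t\|p_{t'})\le e^{2\eta}\,\frac{\alpha(t-t')^2}{2\min(t,t')}.
\]
\end{lemma}

\begin{proof}
Write $t=t'(1+\delta)$. By post-processing, direct summation and Taylor's theorem,
\[
D_\alpha(p_t\|p_{t'})\le D_\alpha(\Pois(t)\|\Pois(t'))
=t'\,\frac{(1+\delta)^\alpha-1-\alpha\delta}{\alpha-1}
=\frac{\alpha(t-t')^2}{2t'}(1+\zeta)^{\alpha-2}
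\]
for some $\zeta$ between $0$ and $\delta$. If $\delta\le0$, then $(1+\zeta)^{\alpha-2}\le(1+\zeta)^{-1}\le t'/t$. If $0<\alpha\delta\le2\eta$, then $(1+\zeta)^{\alpha-2}\le e^{2\eta}$. The claim follows in both cases.

Now suppose that $\alpha\delta>2\eta$. The geometric law satisfies $\mathsf{Geom}(k-j)\le(1+\eta)^j\mathsf{Geom}(k)$ for all $k\in\Z$ and $j\ge0$. By convolution, so does $p_{t'}$. With $J\sim\Pois(t-t')$,
\[
p_t(k)=\E[p_{t'}(k-J)]\le\E[(1+\eta)^J]\,p_{t'}(k)=e^{\eta(t-t')}p_{t'}(k).
\]
Therefore $D_\alpha(p_t\|p_{t'})\le\eta(t-t')\le\alpha\delta(t-t')/2=\alpha(t-t')^2/(2t')$.
\end{proof}

\paragraph{Putting everything together.}
The counts $C^\pm$ are independent with laws $p_{\lambda\pm a\mu}$, and $\lambda\pm a\mu\ge(1-\eta)\lambda$. Since $Z$ is a post-processing of them, Lemma~\ref{lem:renyi} gives
\[
D_\alpha(P_x\|P_{x'})\le2\cdot e^{2\eta}\,\frac{\alpha a^2(\mu-\mu')^2}{2(1-\eta)\lambda}=\frac{\alpha(\mu-\mu')^2}{2\sigma^2}.
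\]
For general $d$, the coordinates are run independently, so both the divergences and the variances add. The cost is $4d\log_2M=O(d\log\lambda)$ bits. This proves the three claims about HPM. The claim about $S_3$ is proved in Section~\ref{sec:s3}.

\section{The Admissible Groups}

We regard a probability law on $G$ as an element of the real group algebra $\R[G]$. The law of a product of independent elements is then the product of their laws. Write $1$ for the point mass at the identity and $U$ for the uniform law. The following fact is classical, and Appendix~\ref{app:algebra} derives it from standard structure theorems.

\begin{lemma}\label{lem:algebra}
If $G$ is abelian or $G\cong Q_8\times\Z_2^k$, then $\R[G]$ is a direct product of copies of $\R$, $\mathbb C$ and the quaternions $\mathbb H$. For every other finite group, $\R[G]$ contains an element $N\ne0$ with $N^2=0$.
\end{lemma}

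\subsection{Proof of Theorem~\ref{thm:groups}}

\paragraph{Step 1: a square-zero element gives a mechanism.}
Let $N\neq0$ and $N^2=0$. The sum of the coefficients is multiplicative on $\R[G]$, so $\sum_gN(g)=0$. Hence $UN=NU=0$. Scale $N$ so that $b|N(g)|\le1/|G|$ for all $g$. A client holding $y$ samples from
\[
Q_y=\Big(1-\frac1n\Big)1+\frac1n(U+yN).
\]
Any product of two or more factors of the form $U+yN$ equals $U$. With $\pi_0=(1-\frac1n)^n$ and $\pi_1=(1-\frac1n)^{n-1}$, we get
\begin{equation}\label{eq:affine}
P_x=Q_{x_1}\cdots Q_{x_n}=\pi_0\,1+(1-\pi_0)U+\pi_1\mu N .
\end{equation}
So the mechanism is sum-only. Moreover, $\E[N(Z)]$ is affine in $\mu$ with slope $\pi_1\sum_gN(g)^2>0$. An affine function of $N(Z)$ is therefore unbiased.

\paragraph{Step 2: in a division algebra, sum-only means geometric.}
Now let $G$ be an excluded group. Take an unbiased sum-only mechanism on $\ell=L+1$ equally spaced inputs, labeled $0,\dots,L$. We may assume $L\ge2$. Fix the inputs of clients $3,\dots,n$ and absorb their messages into that of client $2$.

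Consider one factor of $\R[G]$. Let $\phi_1(i)$ and $\phi_2(j)$ be the components, in this factor, of the two message laws on inputs $i$ and $j$. The sum-only property says that
\[
\phi_1(i)\phi_2(j)=\Phi(i+j),\qquad 0\le i,j\le L,
\]
where $\Phi(k)$ is the component of the law of $Z$.

Suppose that $\Phi(k)\ne0$ for some $0<k<2L$. Then $\phi_1$ and $\phi_2$ are nonzero on the integer interval $I=[\max(0,k-L),\min(L,k)]$. There are no zero divisors, so $\Phi$ is nonzero on $I+I$, which contains $k-1$ and $k+1$. Repeating the argument shows that $\Phi$, $\phi_1$ and $\phi_2$ vanish nowhere. From $\phi_1(i+1)\phi_2(j)=\phi_1(i)\phi_2(j+1)$ we obtain
\[
\phi_1(i)^{-1}\phi_1(i+1)=\phi_2(j+1)\phi_2(j)^{-1},\qquad0\le i,j<L .
\]
Both sides must equal a constant $\zeta$, and so $\Phi(k)=\phi_1(0)\zeta^k\phi_2(0)$. Thus in each factor, $\Phi$ either has this form or vanishes on $1,\dots,2L-1$.

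\paragraph{Step 3: geometric sequences do not add up to a linear one.}
Let $p(z)=\sum_jc_jz^j$ be the least common multiple of the real minimal polynomials of the constants $\zeta$. Each of these polynomials is irreducible, and its degree is at most the dimension of its factor. So $p$ has simple roots and $\deg p\le|G|$. In the factor of the trivial representation $\Phi\equiv1$. Hence $p(1)=0$ and $p'(1)\ne0$.

Suppose that $|G|\le2L-2$. Then $\sum_jc_j\Phi(j+1)=0$ in every factor. The mean of the estimator is a real linear functional of the law of $Z$, so it satisfies the same relation. By unbiasedness it equals $u+vk$ when the labels sum to $k$, with $v\neq0$. This gives
\[
0=\sum_jc_j\big(u+v(j+1)\big)=(u+v)p(1)+vp'(1)\ne0,
\]
a contradiction. Hence $|G|\ge2L-1=2\ell-3$. The interval $[-b,b]$ contains arbitrarily long progressions, so no unbiased sum-only mechanism exists on all of it. \qed

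\begin{remark}
The impossibility persists if the parties share a public seed with finitely many values: apply Step 2 for each value and take a common multiple in Step 3.
\end{remark}

\begin{remark}
With private randomness, an abelian group cannot give a cost independent of $n$ even if the sum-only property is dropped. Expanding an unbiased estimator in characters writes $x_1+\dots+x_n$, on $\{0,b\}^n$, as a sum of $|G|$ products of functions of one variable. This function is the $n$-party W tensor, whose rank is $n$ \cite{wrank}. So $|G|\ge n$, which explains the factor $n$ in the modulus of the scalar PBM.
\end{remark}

\subsection{The six-element mechanism}\label{sec:s3}

We now prove the last claim of Theorem~\ref{thm:main}. It is enough to treat $d=1$. Let $r,s\in S_3$ have orders $3$ and $2$, and put $N_0=(1+s)(r-r^{-1})$. Since $(r-r^{-1})(1+s)=(1-s)(r-r^{-1})$, we have $N_0^2=0$. The coefficients of $N_0$ are $+1$ on two elements, $-1$ on two others, and $0$ on the identity and on $s$.

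Let $\kappa=0.9/\sigma$, so that $\kappa b\le0.3$. Use Step 1 with $N=\kappa(1-\pi_0)N_0/(6\pi_1)$, which is allowed because $\pi_1\ge1/e$. By \eqref{eq:affine},
\[
\Pr\big(N_0(Z)=\pm1\big)=\beta\,\frac{1\pm\kappa\mu}2,\qquad\beta=\frac23(1-\pi_0)\ge0.42 .
\]
So $\hat\mu=N_0(Z)/(\beta\kappa)$ is unbiased, with variance at most $1/(\beta\kappa^2)\le3\sigma^2$.

The aggregate is a post-processing of one random sign with mean $\kappa\mu$. With probability $\beta$, output a uniform element on which $N_0$ equals that sign. Otherwise, output the identity or $s$, with probabilities that do not depend on the data.

For two such signs, let $\Psi(\alpha)=\log\E_Q[(P/Q)^\alpha]$. The two values of $\log(P/Q)$ differ by
\[
\Delta=2\big|\operatorname{artanh}(\kappa\mu)-\operatorname{artanh}(\kappa\mu')\big|\le\frac{2\kappa|\mu-\mu'|}{1-0.3^2}\le\frac{2|\mu-\mu'|}\sigma .
\]
The derivative $\Psi''$ is a variance of $\log(P/Q)$ under a tilted law, so $\Psi''\le\Delta^2/4$. As $\Psi(0)=\Psi(1)=0$, we get $\Psi(\alpha)\le\alpha(\alpha-1)\Delta^2/8$ for $\alpha>1$. This is \eqref{eq:target}. \qed

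\section{Sum-only Rounding}

\subsection{Proof of Theorem~\ref{thm:round}(a)}

Write $\hat f(u)=\int f(t)e^{-iut}dt$. For any $y$, the functions $e^{i(k-y)t}$ with $k\in\Z$ form an orthogonal basis on each interval of length $2\pi$. So if $f_1,f_2\in L^2$ are supported in a common such interval, then
\begin{equation}\label{eq:parseval}
\sum_{k\in\Z}\hat f_1(k-y)\overline{\hat f_2(k-y)}=2\pi\int f_1\overline{f_2}.
\end{equation}
Let $h(t)=\cos t$ for $|t|\le\pi/2$, and $h(t)=0$ otherwise. Then $\hat h(u)=2\cos(\pi u/2)/(1-u^2)$, so $F=\hat h^2/\pi^2$. For $|s|\le\pi$ we may apply \eqref{eq:parseval} to $h$ and $h(\cdot-s)$. This gives
\[
\sum_kF(k-y)e^{is(k-y)}=\varphi(s),\qquad\varphi(s)=\frac2\pi\int h(t)h(t-s)\,dt,
\]
and $\varphi$ does not depend on $y$. Since $\varphi(0)=1$, the weights $F(k-y)$ form a probability law. Applying \eqref{eq:parseval} with $f_1=f_2=h'$ gives $\E[(R(y)-y)^2]=\frac2\pi\int(h')^2=1$. Since $\varphi$ is even, $\E[R(y)]=y$. Finally, Fourier inversion on $\Z$ gives
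\begin{equation}\label{eq:kernel}
\Pr\Big(\sum_{j=1}^nR(y_j)=k\Big)=\frac1{2\pi}\int_{-\pi}^{\pi}\varphi(s)^n\,e^{is(y_1+\dots+y_n-k)}\,ds,
\end{equation}
which depends on the inputs only through their sum. \qed

\subsection{Proof of Theorem~\ref{thm:round}(b)}

Assume that $v=\sup_y\E\|R(y)-y\|_2^2$ is finite. We will show that, after an averaging step, the mean squared error is the same on every coset of $2\Lambda$. Let $\psi_y(t)=\E\,e^{i\langle t,R(y)-y\rangle}$. The product $\psi_{y_1}\cdots\psi_{y_n}$ depends only on $\sum_jy_j$.

\paragraph{Step 0: the input acts through a character.}
Fix $t$. If $\psi_{y'}(t)=0$ for some $y'$, then for every $y$,
\[
\psi_y(t)^n=\psi_{y'}(t)\,\psi_{2y-y'}(t)\,\psi_y(t)^{n-2}=0 .
\]
In this case put $\chi_t\equiv1$. Otherwise, the identity $\psi_y\psi_{y'}\psi_0^{n-2}=\psi_{y+y'}\psi_0^{n-1}$ shows that $\chi_t(y)=\psi_y(t)/\psi_0(t)$ is a homomorphism from $\R^d$ to $\mathbb C^\times$. It is bounded, so it has modulus one. In both cases $\psi_{y+z}(t)=\psi_y(t)\chi_t(z)$. We do not assume that $\chi_t$ is measurable.

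\paragraph{Step 1: averaging over lattice translations.}
Fix a basis of $\Lambda$, and let $\Lambda_L$ be the set of lattice points with coefficients in $\{0,\dots,L-1\}$. Summing geometric series shows that
\[
\bar\psi_y(t):=\lim_{L\to\infty}\frac1{L^d}\sum_{z\in\Lambda_L}\psi_{y+z}(t)=\psi_y(t)\,\mathbf 1\{\chi_t\equiv1\text{ on }\Lambda\}.
\]
Each average is the characteristic function of a law on $\Lambda-y$ with second moment at most $v$. These laws are tight. So $\bar\psi_y$ is the characteristic function of $\bar R(y)-y$ for some $\Lambda$-valued $\bar R(y)$, and $\E\|\bar R(y)-y\|_2^2\le v$ by Fatou's lemma. Since $\chi_t(z/2)^2=\chi_t(z)$,
\begin{equation}\label{eq:square}
\bar\psi_{y+z/2}(t)^2=\bar\psi_y(t)^2\qquad\text{for all }z\in\Lambda\text{ and all }y,t .
\end{equation}

\paragraph{Step 2: the parity moments vanish.}
Fix $y$ and a unit vector $u$. Let $m\in\Lambda^*\setminus2\Lambda^*$, where $\Lambda^*$ is the dual lattice. Choose $z\in\Lambda$ with $\langle m,z\rangle$ odd, and put $y'=y+z/2$. For real $s$ define
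\[
A(s)=e^{i\pi\langle m,y\rangle}\bar\psi_y(\pi m+su)
=\E\Big[(-1)^{\langle m,\bar R(y)\rangle}e^{is\langle u,\bar R(y)-y\rangle}\Big],
\]
and define $B(s)$ in the same way with $y'$ in place of $y$. By \eqref{eq:square}, $B(s)^2=e^{i\pi\langle m,z\rangle}A(s)^2=-A(s)^2$.

The second moments are finite, so $A(s)=\sum_{k=0}^2a_k(is)^k/k!+o(s^2)$, where the numbers
\[
a_k=\E\big[(-1)^{\langle m,\bar R(y)\rangle}\langle u,\bar R(y)-y\rangle^k\big]
\]
are real. The same holds for $B$, with real numbers $b_k$. If $k\le2$ were the least index with $(a_k,b_k)\ne(0,0)$, we would have
\[
0=A(s)^2+B(s)^2=(a_k^2+b_k^2)\frac{(is)^{2k}}{(k!)^2}+o(s^{2k}),
\]
which is impossible. Hence $a_0=a_1=a_2=0$. Summing $a_2$ over an orthonormal basis of vectors $u$ gives
\begin{equation}\label{eq:parity}
\E\big[(-1)^{\langle m,\bar R(y)\rangle}\big]=0,\qquad
\E\big[(-1)^{\langle m,\bar R(y)\rangle}\|\bar R(y)-y\|_2^2\big]=0 .
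\end{equation}

\paragraph{Step 3: conditioning on the sublattice.}
On $\Lambda$, the indicator of $2\Lambda$ is the average of $(-1)^{\langle m,\cdot\rangle}$ over the $2^d$ classes $m\in\Lambda^*/2\Lambda^*$. By \eqref{eq:parity}, $\Pr(\bar R(y)\in2\Lambda)=2^{-d}$ and
\[
v\ge\E\|\bar R(y)-y\|_2^2=\E\big[\|\bar R(y)-y\|_2^2\,\big|\,\bar R(y)\in2\Lambda\big]\ge\operatorname{dist}(y,2\Lambda)^2 .
\]
Choosing $y$ at distance $2r(\Lambda)$ from $2\Lambda$ completes the proof. \qed

\begin{remark}
The threshold persists for bounded inputs and small leakage. Fix $n$, $\Lambda$ and $v<4r(\Lambda)^2$. Then there are $\delta>0$ and a ball such that every rounding with error at most $v$ on that ball has two equal-sum datasets in it whose aggregates are $\delta$-far in total variation. Indeed, the proof uses only inputs from the countable group generated by $\Lambda/2$ and the final point $y$. If the claim failed, tightness and a diagonal argument would give an exactly sum-only rounding on this group with error at most $v$.
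\end{remark}

\section{Application to continuous noise}\label{sec:app}

Let $W_1,\dots,W_n\in\R^d$ be independent noise shares, and fix a grid spacing $\gamma>0$ and a modulus $M$. Client $i$ submits
\[
Z_i=R\big((x_i+W_i)/\gamma\big)\bmod M
\]
to ordinary SecAgg, where $R$ is the rounding of Theorem~\ref{thm:round}(a) in each coordinate. The server lifts the sum to $\bar Y\in(-M/2,M/2]^d$ and outputs $\hat\mu=\gamma\bar Y/n$.

\begin{corollary}\label{cor:cont}
For every $\gamma$, $M$, $d$ and every set $H$ of clients, $\sum_{i\in H}Z_i$ is distributed as a data-independent post-processing of $\sum_{i\in H}(x_i+W_i)$.

Suppose also that each coordinate of $\frac1n\sum_iW_i$ has mean $0$ and variance $\sigma^2$. If $0<\eta\le\frac1{10}$, $\gamma=\sigma\sqrt{\eta n}$ and $M\ge2\sqrt n\,b/(\eta^{3/2}\sigma)$, then $\E\|\hat\mu-\mu\|_2^2\le e^{6\eta}d\sigma^2$.
\end{corollary}

\begin{proof}
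For the first claim, condition on the $W_i$ and apply \eqref{eq:kernel} with $|H|$ clients.

For the second, fix a coordinate. Let $Y$ be the integer sum before reduction, and let $y=n\mu/\gamma$, so that $|y|\le\eta M/2$. The rounding errors are conditionally centered with variance $1$. Hence
\[
\E[(\gamma Y/n-\mu)^2]=\sigma^2+\gamma^2/n=(1+\eta)\sigma^2 .
\]
If $\bar Y\ne Y$, then $|Y-y|\ge(1-\eta)M/2$, while $|\bar Y-y|\le(1+\eta)M/2$. So $|\bar Y-y|\le\frac{1+\eta}{1-\eta}|Y-y|$ always holds. Finally, $(1+\eta)^3/(1-\eta)^2\le e^{6\eta}$.
\end{proof}

With Gaussian shares, the server's view inherits every guarantee of the central Gaussian mechanism that is preserved by post-processing. This includes \eqref{eq:target} and the whole $(\varepsilon,\delta)$ curve, with none of the correction terms of \cite{ddg,rgm}. Taking $H$ to be the set of honest clients gives the same conclusion under collusion, with the noise of $H$ in place of the total noise.

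\section{Conclusion}

A finite alphabet, exact unbiasedness and the sum-only property are incompatible over abelian groups. Using the Heisenberg group, all three hold together with the Gaussian privacy--accuracy trade-off, at a cost that does not depend on the number of clients. With ordinary SecAgg one can keep the sum-only property by accepting wraparound bias, and the price in rounding precision is exactly one bit per coordinate.

Three questions remain. First, the constants in the cost $4d\log_2M$ are large, so the saving of HPM over PBM is asymptotic. Only the six-element mechanism is small in absolute terms, and the best constant is unknown. Second, our non-commutative mechanisms are analyzed against the server alone. Colluding clients can learn partial products from the chained masks, and we do not claim \eqref{eq:target} in that case. Third, we do not know which lattices attain the bound $4r(\Lambda)^2$.

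\appendix
\section{Additional Proofs}

\subsection{PBM separates datasets with equal sums}\label{app:leak}

Let $n$ be even, and let $S_j$ be the integer PBM aggregate in coordinate $j$. Under both datasets from the introduction, the $S_j$ are independent with mean $nm/2$. Their variance is $nm/4$ under the first and $nm(\frac14-\theta^2)$ under the second. So the statistic
\[
\frac1d\sum_{j=1}^d\frac{4(S_j-nm/2)^2}{nm}
\]
has mean $1$ or $1-4\theta^2$, respectively. The fourth cumulant of a Bernoulli variable is $p(1-p)(1-6p(1-p))$, which is negative for $p\in[\frac14,\frac34]$. Hence $\Var((S_j-nm/2)^2)\le2\Var(S_j)^2$, and the statistic has variance at most $2/d$. By Chebyshev's inequality, comparing it with $1-2\theta^2$ errs with probability at most $1/(2\theta^4d)$.

\subsection{Proof of Remark~\ref{rem:opt}}\label{app:opt}

Both arguments are standard. Change coordinate $j$ of one client so that $\mu_j$ moves by a small amount $\delta$. Unbiasedness, the Cauchy--Schwarz inequality and \eqref{eq:target} give
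\[
\delta^2\le\Var_x(\hat\mu_j)\big(e^{D_2(P_{x'}\|P_x)}-1\big)\le\Var_x(\hat\mu_j)\big(e^{\delta^2/\sigma^2}-1\big).
\]
Letting $\delta\to0$ yields $\Var_x(\hat\mu_j)\ge\sigma^2$.

For the communication bound, give all clients the same uniform point $X\in[-b,b]^d$. Since the Gaussian law maximizes entropy at a given second moment, an MSE of at most $2d\sigma^2$ implies
\[
\log|G|\ge I(X;Z)\ge d\log(2b)-\frac d2\log(4\pi e\sigma^2)=\frac d2\log\frac{b^2}{\pi e\sigma^2}.
\]

\subsection{Proof of Lemma~\ref{lem:omega}}\label{app:omega}

Clearly $\omega\le1$. From $w(k+1)=\E\cos\big(\frac{2\pi}M\sum_{j\le k}j\xi_j\big)$ and $1-\cos z\le z^2/2$, we get
\[
1-w(k+1)\le\frac{2\pi^2}{M^2}\sum_{j\le k}j^2\le\frac{2\pi^2k^3}{M^2}.
\]
The third moment of $\Pois(t)$ is $t^3+3t^2+t\le(t+1)^3$. That of $\mathsf{Geom}$ is $6\eta^{-3}+6\eta^{-2}+\eta^{-1}\le8\eta^{-3}$. By Minkowski's inequality, $(\E T^3)^{1/3}\le2\lambda+1+4/\eta\le3\lambda$. Therefore
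\[
1-\omega\le\frac{54\pi^2\lambda^3}{576\lambda^4}\le\frac1\lambda .
\]

\subsection{Proof of Lemma~\ref{lem:algebra}}\label{app:algebra}

We use three standard facts \cite{ms}.
\begin{itemize}
\item A finite non-abelian group whose subgroups are all normal is $Q_8\times\Z_2^k\times A$, with $A$ abelian of odd order (Dedekind--Baer).
\item $\R[Q_8]\cong\R^4\times\mathbb H$.
\item For a finite abelian group $A$, the algebra $\R[A]$ is a product of copies of $\R$ and $\mathbb C$. A copy of $\mathbb C$ occurs exactly when $A$ has an element of order greater than $2$.
\end{itemize}
The last two facts give the first assertion of the lemma, because $\R[Q_8\times\Z_2^k]\cong(\R^4\times\mathbb H)^{2^k}$.

Now let $G$ be any other finite group. Suppose that it has a subgroup that is not normal. The uniform law $E$ on that subgroup is an idempotent, and $gE\ne Eg$ for some $g\in G$. The elements $Eg(1-E)$ and $(1-E)gE$ both square to zero. Their difference is $Eg-gE$, so one of them is nonzero.

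Otherwise, $G\cong Q_8\times\Z_2^k\times A$ with $A$ nontrivial of odd order. Then $\R[G]$ has a direct factor $\mathbb H\otimes_\R\mathbb C$. This is the algebra of $2\times2$ complex matrices, which contains a nonzero element of square zero. \qed

\end{document}
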